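# Half a Nat per Parameter: Optimal Attribute Inference for Federated Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), an adversary can reconstruct a client's optimal local model and use it for an attribute inference attack (AIA). We determine how much the best attack can extract from a least squares model with $d$ parameters, fitted to $S\gg d\log S$ records and released exactly. The answer depends on the number $D$ of numerical bits in a public record. Once $D$ passes a sharp threshold of order $S$, the model determines every sensitive attribute. Yet, under the learning with errors (LWE) assumption, efficient attacks barely improve on imputation until $D=S^{2-o(1)}$, and this exponent is tight. For Gaussian data below that point, the best efficient attack gains $(1+o(1))d/2$ nats over the whole dataset, and we compute its accuracy to second order. The standard model-based AIA is optimal to first order, but obtains at most a fraction $2/e$ of the attainable advantage over imputation.

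## 1 Introduction

FL lets clients train a common model without pooling their data, but their messages can still disclose private information. Diana et al. (2025) study this risk for regression. Their adversary knows the public attributes and the target of each record. He reconstructs the client's optimal local model, and then assigns to each record the sensitive value with the smaller residual. They prove a lower bound on the accuracy of this attack and propose it as a measure of leakage.

Such a measure is reliable only if no other attack does much better. We therefore ask: **once the adversary holds the optimal local model, what is the most he can infer?**

The usual information bounds cannot answer this question. No noise is added, and the low-order digits of the model may encode the entire sensitive column. We show that these digits are either useless or sufficient for complete reconstruction, and we determine when each case occurs (Table 1).

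| Numerical bits per record | Unbounded adversary | Efficient adversary |
|---|---|---|
| $D\le(1-\varepsilon)HS$ | $d/2$ nats | $d/2$ nats |
| $(1+\varepsilon)HS\le D\le S^{2-\varepsilon}$ | all attributes | $d/2$ nats, under LWE |
| $D\ge(\frac12+\varepsilon)S^2$ | all attributes | all attributes |

*Table 1: Optimal leakage for Gaussian data, up to a factor $1+o(1)$. Here $H$ is the entropy, in bits, of a sensitive attribute given its public record.*

The paper makes three contributions.

- We prove, unconditionally, that any attack exceeding an explicit leakage bound can be converted into one that lists the whole sensitive column (Sec. 4.1).
- We locate the statistical and computational thresholds for general smooth data (Sec. 4.2).
- For Gaussian data, we give an attack that matches the bounds and compare it with the model-based AIA (Sec. 5).

## 2 Preliminaries

### 2.1 Federated Least Squares Regression

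The targeted client holds $S$ i.i.d. records $(s_i,z_i)$. The attribute $s_i\in\{0,1\}$ is sensitive. The public vector $z_i\in\mathbb R^d$ consists of $d-1$ features, including an intercept, and the target. Let $Z=[P,y]$ have rows $z_i$. The optimal local model $\theta^*$ minimizes
$$\mathcal L(\theta)=\|P\theta_p+s\theta_s-y\|^2/S .$$
The client uses full-batch updates in exact arithmetic, with any number of local steps. The other clients' data are independent of hers and may be known to the adversary.

We write $z=(a,x)$, with categorical part $a\in\{0,1\}^{d-n}$ and numerical part $x\in(2^{-b}\mathbb Z)^n$, and set $D=nb$. Logarithms are natural, limits are taken as $S\to\infty$, and $\alpha=d/S$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{sig}$ for the logistic function.

### 2.2 Threat Model

The adversary may be passive or active. He knows $Z$ and the population distribution. He is *efficient* if he runs in randomized polynomial time with polynomial advice.

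Without any message, he can impute using $m_i=\Pr(s_i=1\mid z_i)$, with accuracy $A_0=\mathbb E\max(m_i,1-m_i)$. The *accuracy* of an attack is its expected fraction of correct guesses. If it outputs probabilities $\pi_i$, its *leakage* is its total gain in log-loss,
$$\Gamma=\sum_{i=1}^S\mathbb E\log\frac{\pi_i(s_i)}{m_i(s_i)},$$
where $\pi(1)=\pi$ and $\pi(0)=1-\pi$.

**Assumption 1 (smooth data; in force throughout).** For a constant $C_0$ and a sufficiently large constant $C_1$:

1. $d=o(S/\log S)$ and $C_1\log S\le b\le S^{O(1)}$.
2. $A_0\le1-1/C_0$ and $\mathbb E\|x\|^2\le S^{C_0}$.
3. For every grid vector $u$, the total variation (TV) distance between $(s_1,a_1,x_1+u)$ and $(s_1,a_1,x_1)$ is at most $S^{C_0}\|u\|_\infty$.

The attributes may otherwise be arbitrarily dependent, and the linear model may be misspecified.

**Gaussian data.** For exact constants we use the following special case. The intercept is the only categorical feature, $s_i$ is a fair bit, and $x_i$ is obtained by rounding down $x_i^\circ\sim\mathcal N(\mu_{s_i},\Sigma)$. The norms of $\mu_0,\mu_1,\Sigma,\Sigma^{-1}$ are polynomially bounded, and $C_1$ may depend on these bounds. The separation $\delta=\|\Sigma^{-1/2}(\mu_1-\mu_0)\|>0$ is fixed, and $d/\log S\to\infty$.

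An affine map sends $x_i^\circ$ to $(w_i,g_i)$, where $w_i\sim\mathcal N(\delta s_i,1)$ and $g_i\sim\mathcal N(0,I_{d-2})$ is independent of $(s_i,w_i)$. The imputation logit is $\ell_i=\delta w_i-\delta^2/2$. We set
$$v=\mathbb E[\mathrm{sig}(\ell_i)(1-\mathrm{sig}(\ell_i))].$$

Only Theorem 2(3) uses the next assumption. It is the standard LWE assumption (Regev 2009) with subexponential modulus, in the short-secret form of Applebaum et al. (2009).

**Assumption 2 (LWE).** Fix any $\gamma\in(0,1)$. Let $q=2^{\lceil N^{1-\gamma}\rceil}$, let $J\le N^{O(1)}$, and let $\chi$ be the discrete Gaussian of width $N$. For uniform $B\in\mathbb Z_q^{N\times J}$, $\zeta\sim\chi^N$ and $\xi\sim\chi^J$, polynomial-size circuits have negligible advantage in distinguishing $(B,\,B^\top\zeta+\xi\bmod q)$ from uniform.

### 2.3 Existing Attacks and Hardness Results

**Attacks.** Yeom et al. (2018) and Diana et al. (2025) analyze attacks that treat each record separately. Jayaraman and Evans (2022) argue that imputation is the right baseline for AIAs. Kasiviswanathan, Rudelson, and Smith (2013) turn optimality conditions into linear equations in $s$, and reconstruct $s$ from $\Omega(S)$ regression coefficients.

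At very high precision, lattice reduction needs far fewer equations (Lagarias and Odlyzko 1985; Frieze 1986; Gamarnik, Kızıldağ, and Zadik 2021). Theorem 2(4) is their argument in our setting. Statistical all-or-nothing transitions are known in sparse regression (Reeves, Xu, and Zadik 2019). The scale $d/S$ and the inner product used in our attack are familiar from membership inference (Sankararaman et al. 2009).

**Hardness.** We use the lossy-matrix technique of Goldwasser et al. (2010) and Micciancio and Peikert (2013). Bogdanov et al. (2025) derive from lattice assumptions the hardness of finding integer vectors that a Gaussian matrix contracts. Our reduction follows the search-to-decision approach for knapsacks over finite groups (Impagliazzo and Naor 1996; Micciancio and Mol 2011).

Those knapsack results show that an output is pseudorandom. A regression model is not, because its leading digits do leak. We know of no earlier result that determines the optimal performance of efficient attribute inference on an exactly released model.

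## 3 What the Optimal Local Model Contains

Let $T=Z^\top s$. The second half of the next proposition is the linearization of Kasiviswanathan, Rudelson, and Smith (2013).

**Proposition 1.** *Every reply of the client can be computed from $(Z,T)$ and the messages sent to her. Conversely, if $\theta_s^*\neq0$, then $T$ can be computed from $(Z,\theta^*)$.*

*Proof.* The loss depends on $s$ only through $P^\top s$, $y^\top s$ and $s^\top s$. The last quantity equals $\mathbf 1^\top s$, the intercept coordinate of $P^\top s$. Conversely, the normal equations give
$$P^\top s=P^\top(y-P\theta_p^*)/\theta_s^*,\qquad y^\top s=\theta_p^{*\top}P^\top s+\theta_s^*\,\mathbf 1^\top s.\qquad\square$$

So, when $\theta_s^*\ne0$, the adversary loses nothing by keeping only the optimal local model. From now on, an *attack* is an algorithm with input $(Z,T)$. Our upper bounds thus cover gradient-based and active attacks as well.

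## 4 Guarantees Against All Attacks

### 4.1 An All-or-Nothing Alternative

**Theorem 1.** *For all large $S$, every attack satisfies at least one of the following.*

**(a)** *Its leakage is $O(d\log S)$ and its accuracy is at most $A_0+O(\sqrt{d\log S/S})$. For Gaussian data,*
$$\Gamma\le(1+o(1))\,\frac d2, \tag{1}$$
*and, if also $d\ge S^{1/3}\log^3S$, its accuracy is at most*
$$\Phi(\delta/2)+(1+o(1))\,\frac{\varphi(\delta/2)}{4\delta v}\,\frac dS. \tag{2}$$

**(b)** *A polynomial-time algorithm, using the attack as a subroutine, maps $(Z,T)$ to a list of $S^{O(1)}$ vectors that contains $s$ with probability at least $S^{-2}/8$.*

*The constants and error terms do not depend on the attack.*

We first show that an attack whose performance changes under inverse-polynomial noise on $T$ satisfies (b) (Appendix A.1). We then compute the leakage of the noisy release (Appendices A.2 and A.4). The noise is only a device of the proof; the client adds none.

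### 4.2 The Role of Precision

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $H$ be the entropy of $s_1$ given $z_1$, in bits. For all large $S$:*

1. *If $D\le(1-\varepsilon)HS$, every attack satisfies (a).*
2. *If $D\ge(1+\varepsilon)HS$, some attack recovers $s$ with probability $1-o(1)$.*
3. *If $D\le S^{2-\varepsilon}$ and Assumption 2 holds, every efficient attack satisfies (a).*
4. *If $D\ge(\frac12+\varepsilon)S^2$, an efficient attack recovers $s$ with probability $1-o(1)$.*

In part 3, how large $S$ must be may depend on the attack. The proof is in Appendix A.5. The gap between efficient and unbounded attacks does not require extreme precision: it contains $b\asymp\log^2S$ with $n\asymp d\asymp S/\log^{3/2}S$.

## 5 Optimal and Model-Based AIAs Compared

Algorithm 1 corrects each imputation using the observed correlation between the features and the imputation errors.

> **Algorithm 1: AIA for Gaussian data**
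> 1. Compute $\ell_i$, $g_i$ and $m_i=\mathrm{sig}(\ell_i)$, using $x_i$ in place of $x_i^\circ$.
> 2. From $(Z,T)$, compute $V=\sum_i(s_i-m_i)g_i$. This is possible because $g_i$ is affine in $x_i$.
> 3. Set $\lambda_i=g_i^\top V/(Sv)$ and output the probability $\pi_i=\mathrm{sig}(\ell_i+\lambda_i)$.
> 4. Guess $s_i=1$ if and only if $\ell_i+\lambda_i+(m_i-\frac12)\|g_i\|^2/(Sv)>0$.

**Proposition 2.** *For Gaussian data, Algorithm 1 attains (1) and (2).*

Now consider the well-specified case. The public features are Gaussian and independent of $s_i$. The target is linear in the features and in $s_i$, with independent $\mathcal N(0,\sigma^2)$ noise. If $\theta_s$ is the true coefficient of $s_i$, then $\delta=|\theta_s|/\sigma$.

**Proposition 3.** *In this case, the model-based AIA of Diana et al., run on $\theta^*$, has accuracy*
$$\Phi(\delta/2)+(1+o(1))\,\frac{\delta\,\varphi(\delta/2)}4\,\frac dS .$$

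The proofs are in Appendices A.3 and A.6.

Wherever (a) holds, the model-based AIA is therefore within $o(1)$ of optimal, although it does not use the population distribution. However, its advantage over imputation is asymptotically only a fraction
$$\delta^2v\le\tfrac14\delta^2e^{-\delta^2/8}\le2/e$$
of the advantage in (2). Here we used $v\le\frac12\mathbb E\sqrt{\mathrm{sig}(\ell_1)(1-\mathrm{sig}(\ell_1))}=\frac14e^{-\delta^2/8}$. This fraction is exponentially small for large $\delta$, which is where the accuracy guarantee of Diana et al. is strongest.

## 6 Discussion and Conclusions

An exact least squares model can determine the whole sensitive column while giving an efficient adversary only half a nat per parameter. Audits based on the residual attack estimate the best efficient accuracy correctly to first order in the Gaussian linear model. They can, however, greatly underestimate the part of that accuracy caused by training.

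These guarantees are averages over the population and do not imply differential privacy. They do not cover mini-batch updates or nonlinear models, whose messages are not functions of $(Z,T)$. The regime where $d$ is proportional to $S$ also remains open.

## Appendix A: Theoretical Results

### A.1 Proof of Theorem 1: Reduction to a Noisy Release

We need an integer version of the theorem of Goldreich and Levin (1989). Its last step is the prefix search of Kushilevitz and Mansour (1993).

**Lemma 3.** *Let $S\ge2$, $\eta\in(0,1)$ and $M=\lceil4S^3/\eta\rceil$. Let $r$ be uniform on $\{0,\dots,M-1\}^S$, and let $F(r,k)\in[0,1]$ be an oracle defined for integers $0\le k<SM$. In time $\mathrm{poly}(S/\eta)$ one can output a list that contains, with probability at least $1/2$, any given $s\in\{0,1\}^S$ satisfying*
$$\big|\mathbb E_r[F(r,r^\top s)-F(r,r^\top s+1)]\big|\ge\eta. \tag{3}$$

*Proof.* Let $\hat F_k(\omega)=\mathbb E_r[F(r,k)e^{\mathrm i\omega r^\top s}]$. By Fourier inversion, the expectation in (3) equals
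$$\sum_{k=0}^{SM-1}\frac1{2\pi}\int_{-\pi}^{\pi}\hat F_k(\omega)e^{-\mathrm i\omega k}(1-e^{\mathrm i\omega})\,d\omega .$$
Frequencies $|\omega|<\omega_0:=\pi S/M$ contribute at most $SM\omega_0^2/(2\pi)\le\eta/2$. Since $F$ is real, there are $k$ and $\omega\in[\omega_0,\pi]$ with $|\hat F_k(\omega)|\ge2\kappa$, where $\kappa=\eta/(8SM)$.

The function $\hat F_k$ is $SM$-Lipschitz. Hence $|\hat F_k(\omega)|\ge\kappa$ at some point of a grid of mesh $\kappa/(SM)$ in $[\omega_0,\pi]$. We run the following search for every $k$ and every grid point.

For $u\in\{0,1\}^j$, split $r=(r',r'')$ after coordinate $j$ and define
$$\mathrm{wt}(u)=\mathbb E_{r''}\big|\mathbb E_{r'}F(r,k)e^{\mathrm i\omega r'^\top u}\big|^2 .$$
For the right $(k,\omega)$, every prefix of $s$ has weight at least $\kappa^2$, by Cauchy–Schwarz.

We have $|\mathbb Ee^{\mathrm i\omega r_1}|\le\pi/(M\omega)\le1/S$. The Gram matrix of the functions $e^{\mathrm i\omega r'^\top u}$ is thus the $j$-th tensor power of a $2\times2$ matrix of norm at most $1+1/S$. It follows that $\sum_u\mathrm{wt}(u)\le e$.

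Each weight can be estimated within $\kappa^2/4$ by sampling $r''$ and two copies of $r'$. Extend prefixes one bit at a time, and keep those whose estimate is at least $3\kappa^2/4$. If all estimates are accurate, the prefixes of $s$ survive and each level has at most $2e/\kappa^2$ survivors. Abort if there are more. Polynomially many samples make all estimates accurate with probability at least $1/2$. $\square$

Set $\rho=S^{-C_0-10}$. Let $W$ be standard Gaussian on the numerical coordinates and zero on the others. Let $\Delta$ be the grid point nearest to $\rho W$, so that $\mathbb E\|\Delta\|_\infty\le2\rho\sqrt n\le\rho S$.

Clip the attack's probabilities to $[S^{-2},1-S^{-2}]$, which lowers $\Gamma$ by at most $2/S$. Let $\mathsf{sc}(Z,T,i,s_i)\in[0,1]$ be either the indicator of a correct guess or $-\log\pi_i(s_i)/(2\log S)$. Take $i$ uniform, and suppose that one of these scores satisfies
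$$\big|\mathbb E\,\mathsf{sc}(Z,T,i,s_i)-\mathbb E\,\mathsf{sc}(Z,T+\Delta,i,s_i)\big|>S^{-2}. \tag{4}$$

We show that (b) holds. Draw $\Delta$, $i$ and the attack's coins. For both possible values of $s_i$, apply Lemma 3 with $\eta=S^{-2}/4$, so that $M=16S^5$, to
$$F(r,k)=\mathsf{sc}(Z+r\Delta^\top,\;T+k\Delta,\;i,\;s_i).$$
Put $Z'=Z+r\Delta^\top$. At $k=r^\top s$ the second argument is $Z'^\top s$, and at $k=r^\top s+1$ it is $Z'^\top s+\Delta$. By smoothness, the TV distance between $(s,Z',\Delta)$ and $(s,Z,\Delta)$ is at most $S\cdot S^{C_0}\cdot M\cdot\rho S=16S^{-3}$.

The left side of (3) therefore has mean at least $S^{-2}/2$. It is at most $1$, so (3) holds with probability at least $S^{-2}/4$. This proves (b).

If (4) fails for both scores, replacing $T$ by $T+\Delta$ changes the accuracy by at most $S^{-2}$ and the leakage by $o(1)$. Moreover, $T+\Delta$ is the rounding of $Y=T+\rho W$. It remains to prove (a) for arbitrary attacks with input $(Z,Y)$.

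### A.2 Proof of Theorem 1: Leakage of the Noisy Release

**General data.** The $s_i$ are independent given $Z$. By the Gaussian maximum entropy bound,
$$\Gamma\le\sum_iI(s_i;Y\mid Z)\le I(s;Y\mid Z)\le(d-n)\log(S+1)+\frac n2\log\Big(1+\frac{S^{C_0+2}}{\rho^2}\Big)=O(d\log S).$$
The accuracy exceeds $A_0$ by at most $\mathbb E|\Pr(s_1=1\mid Z,Y)-m_1|$. By Pinsker's inequality, this is at most $\sqrt{I(s_1;Y\mid Z)/2}$.

**Gaussian data.** Give the adversary the unrounded data $Z^\circ$, and replace $Y$ by $Z^{\circ\top}s+\rho W$. This costs $S^{O(1)}2^{-b}\le S^{-3}$ in TV. Rounding changes $\ell_i$ by at most $S^{O(1)}2^{-b}$, so we may also use $m_i=\mathrm{sig}(\ell_i)$ as the baseline.

In the coordinates $(w,g)$, the noise covariance dominates $\rho_0^2I$ for some $\rho_0\le1$ with $\log(1/\rho_0)=O(\log S)$. Reducing the noise can only help the adversary. We may therefore give him $Y_S$, where
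$$Y_j=\Big(\sum_{i\le j}s_i,\ \ \sum_{i\le j}s_iw_i+\rho_0W_0,\ \ Y_j^g\Big),\qquad Y_j^g=\sum_{i\le j}s_ig_i+\rho_0W_1,$$
and $W_0,W_1$ are independent standard Gaussians.

Write $d'=d-2$ and $c_i=s_i-m_i$, so that $\mathbb Ec_i^2=v$. Let $V_j=\sum_{i\le j}c_ig_i+\rho_0W_1$. Given $Z^\circ$, this is a translate of $Y_j^g$. Let $h$ denote differential entropy.

**Lemma 4.** *Uniformly for $S/2\le j\le S$, we have $h(V_j\mid Z^\circ)=\frac{d'}2\log(2\pi e\,jv)+o(d)$.*

*Proof.* The upper bound holds because $V_j$ has covariance $(jv+\rho_0^2)I$.

For the lower bound, fix $t\in(0,\frac12)$. Let $c=(c_1,\dots,c_j)$, $\mathcal E=\{\|c\|^2\le(1+t)jv\}$ and $\tau=(1+t)jv+\rho_0^2$. By Hoeffding's inequality, $\Pr(\mathcal E^c)=e^{-\Omega(S)}$.

Let $p_{\mathcal E}$ and $p_{\mathcal E^c}$ be the sub-densities of $V_j$ on these two events, given $Z^\circ$. Revealing which event occurred adds at most $\log2$ to the entropy. Also $p_{\mathcal E^c}\le\rho_0^{-d'}$. Hence
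$$h(V_j\mid Z^\circ)\ge-\mathbb E[1_{\mathcal E}\log p_{\mathcal E}(V_j)]-O(1).$$
Let $\varphi_\tau$ be the $\mathcal N(0,\tau I_{d'})$ density, and let $Q=\mathbb E\int p_{\mathcal E}^2/\varphi_\tau$. A direct computation and Jensen's inequality give, respectively,
$$-\mathbb E[1_{\mathcal E}\log\varphi_\tau(V_j)]\ge\tfrac{d'}2\log(2\pi e\,jv)-O(td)-o(1),$$
$$\mathbb E\Big[1_{\mathcal E}\log\frac{p_{\mathcal E}}{\varphi_\tau}(V_j)\Big]\le\Pr(\mathcal E)\log\frac Q{\Pr(\mathcal E)}.$$
It suffices to show $\log Q\le O(td)+O(1)$ and then let $t\to0$.

Let $s'$ be an independent copy of $s$ given $(w_i)$, with corresponding $c'$ and $\mathcal E'$. Integrating over the $g_i$ gives $Q=\mathbb E[1_{\mathcal E}1_{\mathcal E'}K^{d'}]$, where $K=\int\psi(y,y)/\varphi(y)\,dy$. Here $\psi$ is the centered bivariate normal density with variances $a_1,a_2$ and covariance $a_3$ given by
$$a_1=\frac{\|c\|^2+\rho_0^2}\tau,\qquad a_2=\frac{\|c'\|^2+\rho_0^2}\tau,\qquad a_3=\frac{c^\top c'}\tau .$$
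Put $u=(a_1+a_2)/2-a_3>0$. On $\mathcal E\cap\mathcal E'$ we have $a_1,a_2\le1$, so
$$a_1a_2-a_3^2\le u(a_1+a_2-u)\le2u-u^2 .$$
Evaluating the Gaussian integral yields
$$K=\big(2u-(a_1a_2-a_3^2)\big)^{-1/2}\le\frac1u=\frac\tau{\|c-c'\|^2/2+\rho_0^2}.$$
The quantity $\|c-c'\|^2$ counts the indices $i\le j$ with $s_i\ne s_i'$, so it is $\mathrm{Binomial}(j,2v)$. Therefore
$$Q\le\Big(\frac{1+t}{1-t}\Big)^{d'}+e^{-\Omega(S)}(\tau/\rho_0^2)^{d'} .$$
The last term is $o(1)$ because $d\log S=o(S)$. $\square$

We now use the monotonicity of entropy increments, as in Kaimanovich and Vershik (1983). Define $f(j)=I(s;Y_j\mid Z^\circ)$ and $I_j=I(s_1;Y_j\mid Z^\circ)$. Define $f^g(j)$ and $I_j^g$ in the same way from $Y_j^g$. The chain rule and symmetry give
$$f(j)-f(j-1)=I_j,\qquad f^g(j)-f^g(j-1)=I_j^g .$$
Given $Z^\circ$, $Y_{j+1}$ is $Y_j$ plus an independent term. So $I_j$ is nonincreasing. The first two coordinates of $Y_j$ carry $O(\log S)$ nats, so
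$$0\le f(j)-f^g(j)=O(\log S)=o(d). \tag{5}$$
Finally, $f^g(j)=h(V_j\mid Z^\circ)-h(\rho_0W_1)$.

Let $j=(1-o(1))S$ and $j'=\lceil(1-t)j\rceil$. Lemma 4 gives
$$I_j\le\frac{f(j)-f(j')}{j-j'}=(1+o(1))\,\frac\alpha2\cdot\frac{-\log(1-t)}t .$$
Letting $t\to0$,
$$I_j\le(1+o(1))\,\alpha/2. \tag{6}$$
Since $\Gamma\le SI_S$, this proves (1).

### A.3 Proof of Proposition 2

**Leakage.** For later use, take any $j=(1-o(1))S$ and any $\rho_0\in[0,1]$. Algorithm 1 is the case $j=S$, $\rho_0=0$. Write
$$\lambda=\frac{g_1^\top V_j}{jv}=c_1\beta+\lambda',\qquad\beta=\frac{\|g_1\|^2}{jv}.$$
The pair $(\beta,\lambda')$ is independent of $(s_1,w_1)$. Given $g_1$ and $c$, the variable $\lambda'$ is centered Gaussian with variance
$$\beta'=\|g_1\|^2\Big(\rho_0^2+\sum_{i=2}^jc_i^2\Big)\Big/(jv)^2 .$$
Both $\beta$ and $\beta'$ have mean $(1+o(1))\alpha/v$, and $k$-th moment $O(\alpha^k)$ for each fixed $k$.

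The third derivative of $\lambda\mapsto\log(1-m_1+m_1e^\lambda)$ is uniformly bounded. So for $\hat\pi=\mathrm{sig}(\ell_1+\lambda)$,
$$\mathbb E\log\frac{\hat\pi(s_1)}{m_1(s_1)}=\mathbb E[c_1\lambda]-\tfrac12\mathbb E[m_1(1-m_1)\lambda^2]+O(\mathbb E|\lambda|^3).$$
This equals
$$v\,\mathbb E\beta-\tfrac v2\,\mathbb E\beta'+O(\alpha^{3/2})=(1+o(1))\,\alpha/2. \tag{7}$$
Summing over the records gives (1) with equality.

**Accuracy.** The statistic in step 4 is $\ell_1+(s_1-\frac12)\beta+\lambda'$, and $(2s_1-1)\ell_1\sim\mathcal N(\delta^2/2,\delta^2)$. The accuracy is therefore
$$\mathbb E\,\Phi\Big(\frac{\delta^2+\beta}{2\sqrt{\delta^2+\beta'}}\Big)=\Phi(\delta/2)+\varphi(\delta/2)\Big(\frac{\mathbb E\beta}{2\delta}-\frac{\mathbb E\beta'}{4\delta}\Big)+O(\alpha^2),$$
which is (2).

Using rounded inputs changes both statistics by $S^{O(1)}2^{-b}$ in expectation. This is negligible, because log-loss is $1$-Lipschitz in the logit and the decision statistic has bounded density. $\square$

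### A.4 Proof of Theorem 1: The Accuracy Bound (2)

The differences $I_j-I_j^g$ are nonnegative, and by (5) they sum to $O(\log S)$. Choose $j\in[S-S/\log S,\,S]$ with $I_j-I_j^g=O(\log^2S/S)$. Giving the adversary $Y_j$ instead of $Y_S$ can only help him guess $s_1$.

Let $\pi^*$ and $\pi^g$ be the posteriors of $s_1$ given $(Z^\circ,Y_j)$ and $(Z^\circ,Y_j^g)$. By Pinsker's inequality, $\mathbb E(\pi^*-\pi^g)^2=O(\log^2S/S)$.

Let $p=\mathrm{sig}(\Lambda)$ be the posterior of $s_1$ given $Y_j^g$ and all of $Z^\circ$ except $w_1$. Given $s_1$, this information is independent of $w_1$. Hence $\pi^g=\mathrm{sig}(\ell_1+\Lambda)$ and $\Pr(|\pi^g-\frac12|\le u)=O(u)$.

The accuracy gained by thresholding $\pi^*$ instead of $\pi^g$ is at most
$$2\,\mathbb E\big[|\pi^*-\pi^g|\;1\{|\pi^g-\tfrac12|\le|\pi^*-\pi^g|\}\big]\le O(u^2)+\frac2u\,\mathbb E(\pi^*-\pi^g)^2 .$$
For $u=S^{-1/3}$ this is $O(S^{-2/3}\log^2S)=o(\alpha)$.

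It remains to analyze $\pi^g$. Its accuracy is $\mathbb E\Psi(p)$, where
$$\Psi(p)=p\,\Phi\Big(\frac\delta2+\frac\Lambda\delta\Big)+(1-p)\,\Phi\Big(\frac\delta2-\frac\Lambda\delta\Big).$$
The function $\Psi$ is bounded and symmetric about $\frac12$. Uniformly in $p$,
$$\Psi(p)=\Phi(\delta/2)+\frac{4\varphi(\delta/2)}\delta\,(p-\tfrac12)^2+O\big((p-\tfrac12)^4\big). \tag{8}$$

The expected KL divergence from $\pi^g$ to $\hat\pi$ equals $I_j^g$ minus the gain in (7). By (6), it is $o(\alpha)$. Since $\mathbb E(\lambda-\lambda')^2=O(\alpha^2)$, Pinsker's inequality gives
$$\mathbb E\big(\mathrm{sig}(\ell_1+\Lambda)-\mathrm{sig}(\ell_1+\lambda')\big)^2=o(\alpha).$$
Given $(s_1,\Lambda,\lambda')$, the event $|\ell_1|\le1$ has constant positive probability. On this event, $\mathrm{sig}'(\ell_1+y)\ge e^{-1}\mathrm{sig}'(y)$ for all $y$. Thus $\mathbb E(p-\mathrm{sig}(\lambda'))^2=o(\alpha)$.

The moments of $\lambda'$ from Appendix A.3 now give
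$$\mathbb E(p-\tfrac12)^2=(1+o(1))\frac\alpha{16v},\qquad\mathbb E(p-\tfrac12)^4=o(\alpha).$$
Substituting into (8) proves (2), and completes the proof of Theorem 1. $\square$

### A.5 Proof of Theorem 2

Let $k=\lceil(C_0+5)\log_2S\rceil$. Call the last $b-k$ bits of each numerical entry its *fine bits*, and the rest of $Z$ the *coarse data*. Let $X$ denote the numerical columns of $Z$. By Markov's inequality, all entries are at most $S^{C_0+2}$ in absolute value, except with probability $S^{-3}$.

**Lemma 5.** *Replacing all fine bits by independent uniform bits changes the law of $(s,Z)$ by at most $2S^{-3}$ in TV.*

*Proof.* For one entry, the replacement averages the probability mass function over cells of $L=2^{b-k}$ grid points. The resulting change in $\ell_1$ is at most $1/L$ times the sum of the changes caused by the $2L-1$ shifts of fewer than $L$ steps. By smoothness, the change in TV is at most $2S^{C_0}2^{-k}$. Averaging operators contract TV, so these errors add over the $nS\le S^2$ entries. $\square$

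**Lemma 6.** *Let $R$ be independent of $(s,Z)$. Suppose that, except with probability $O(S^{-3})$, a variable $\tilde T$ lies in a set determined by $(Z,R)$ of size $2^{(1-\varepsilon)HS+o(S)}$. Then a polynomial-size list computed from $(Z,R,\tilde T)$ contains $s$ with probability $O(S^{-3})$.*

*Proof.* The variable $-\log_2\Pr(s\mid Z)$ is a sum of $S$ i.i.d. nonnegative terms, with mean $H\ge2/C_0$ and bounded second moment. So $\Pr(s\mid Z)\le2^{-(1-\varepsilon/2)HS}$, except with probability $e^{-\Omega(S)}$.

Include the algorithm's coins in $R$. The union of its lists over all admissible $\tilde T$ has $2^{(1-\varepsilon)HS+o(S)}$ elements. Those that satisfy the preceding bound have total posterior probability $e^{-\Omega(S)}$. $\square$

**Part 1.** When the entries are bounded as above, $T$ has at most $2^DS^{O(d)}=2^{D+o(S)}$ possible values. Lemma 6 rules out (b), so (a) holds.

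**Part 2.** By Lemma 5, we may assume that the fine bits are uniform. Condition on $s$ and the coarse data. For any fixed nonzero $\nu\in\mathbb Z^S$, exposing last a row with $\nu_i\ne0$ gives
$$\Pr(X^\top\nu=0)\le2^{-n(b-k)}=2^{-D+o(S)}. \tag{9}$$
The adversary redraws the fine bits to obtain $Z'$. He lists all $s'$ whose imputation probability at $Z'$ is at least $2^{-(1+\varepsilon/2)HS}$. By Lemma 5 and Chebyshev's inequality, the list contains $s$ with probability $1-o(1)$.

The list has at most $2^{(1+\varepsilon/2)HS}$ elements and does not depend on the original fine bits. By (9) and a union bound, with probability $1-o(1)$ no other element satisfies $Z^\top s'=T$.

**Part 3.** Suppose that an efficient attack satisfies (b) for infinitely many $S$. By Lemma 5, the list algorithm succeeds with probability $\Omega(S^{-2})$ when the fine bits are uniform.

Take $\gamma=\varepsilon/4$, $N=\lceil S^{1-\gamma}\rceil$ and $q$ as in Assumption 2. Then $\log_2q\ge S^{1-\varepsilon/2}$. Cut the fine bits of each entry into blocks of $\log_2q$ bits, the last one possibly shorter. A record then has $J\le d+S^{1-\varepsilon/2}$ blocks. Block $l$ is an integer modulo some $q_l$ that divides $q$.

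Draw one matrix $B$, with columns $B_l$, and independent pairs $(\zeta_i,\xi_i)$ for the records. Form $\tilde Z$ by keeping the coarse data and setting block $l$ of record $i$ to
$$(B_l^\top\zeta_i+\xi_{il})\bmod q_l .$$
By a hybrid argument over the records, these blocks are indistinguishable from uniform ones. In this argument, $s$ and the bounded coarse data can be fixed as advice. So the list algorithm still succeeds on $(\tilde Z,\tilde Z^\top s)$ with probability $\Omega(S^{-2})$.

Except with negligible probability, all entries of $\zeta_i$ and $\xi_i$ are at most $N^2$ in absolute value. As an integer, block $l$ of record $i$ then equals
$$(B_l\bmod q_l)^\top\zeta_i+\xi_{il}-q_l\kappa_{il},\qquad\kappa_{il}\in\mathbb Z,\quad|\kappa_{il}|=O(N^3).$$
Given $B$, the vector $\tilde Z^\top s$ is therefore determined by the $s$-weighted sum of the coarse data together with
$$\sum_is_i\zeta_i,\qquad\sum_is_i\xi_i,\qquad\sum_is_i\kappa_i .$$
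These are $d+N+2J$ numbers, each with $S^{O(1)}$ possible values. Hence $\tilde Z^\top s$ has only $2^{o(S)}$ possible values. Lemma 6, with $R=(B,\zeta,\xi)$, bounds the success probability by $O(S^{-3})$. This is a contradiction.

**Part 4.** Again take the fine bits uniform. From $(Z,T)$, compute in polynomial time a basis of the lattice
$$\{(u,t)\in\mathbb Z^{S}\times\mathbb Z:\ X^\top u=t\,X^\top s\}.$$
It contains $(s,1)$. The algorithm of Lenstra, Lenstra, and Lovász (1982) approximates the shortest vector in rank $r$ within a factor $2^{(r-1)/2}$. It therefore returns a nonzero $(u,t)$ of norm at most $L=2^{S/2}\sqrt{S+1}$.

The vector $\nu=u-ts$ satisfies $X^\top\nu=0$ and $\|\nu\|_\infty\le2L$. By (9), a nonzero such vector exists with probability at most
$$(4L+1)^S\,2^{-D+o(S)}=2^{S^2/2-D+O(S\log S)}=o(1).$$
Otherwise $u=ts$ with $t\ne0$, and the adversary outputs $u/t$. $\square$

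### A.6 Proof of Proposition 3

We first use unrounded data and condition on the design $[P,s]$. Let $h_1$ be the leverage of the first record. Let $s^\perp$ be the component of $s$ orthogonal to the columns of $P$.

The first residual $\hat e_1\sim\mathcal N(0,\sigma^2(1-h_1))$ is independent of $\theta_s^*\sim\mathcal N(\theta_s,\sigma^2/\|s^\perp\|^2)$. The attack thresholds $s_1+\hat e_1/\theta_s^*$ at $\frac12$. Its accuracy is therefore
$$\mathbb E\,\Phi\Big(\frac{|\theta_s^*|}{2\sigma\sqrt{1-h_1}}\Big).$$

Modulo the intercept, the features span a uniformly random subspace of dimension $d-2$, independent of $s$. Since $\log S\ll d\ll S$, chi-square tail bounds give $h_1=O(\alpha)$ and $\|s^\perp\|^2\ge S/8$, except with probability $O(S^{-3})$. The leverages are exchangeable and sum to $d$ when the design has full rank, so $\mathbb Eh_1=\alpha+O(S^{-3})$. A Taylor expansion gives the accuracy
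$$\Phi(\delta/2)+\frac{\delta\,\varphi(\delta/2)}4\,\alpha+O(\alpha^2+1/S).$$

Finally, except with probability $O(S^{-3})$, the data, the pseudoinverse of the design and $1/|\theta_s^*|$ are polynomially bounded. Rounding then moves $\hat e_1/\theta_s^*$ by at most $S^{O(1)}2^{-b}$. On the event above this variable has bounded density, so the effect on the accuracy is negligible. $\square$
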